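# Sharp Error Rates for Converged One-Hidden-Layer Networks under Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much label noise can hurt a bias-free one-hidden-layer leaky ReLU network that has minimized the population cross-entropy. Let $\mathsf{OPT}$ be the error of the best halfspace. For every isotropic log-concave marginal, the worst-case classification error is either $\tilde\Theta(\mathsf{OPT}^{3/4})$ or $\tilde\Theta(\mathsf{OPT}^{1/2})$. The exponent is $3/4$ exactly when the input has conditional mean zero on each line through the origin, as it does for the Gaussian. Otherwise random classification noise already forces the exponent $1/2$. The same rates hold for the last iterate of online SGD on wide, randomly initialized networks. Logistic regression (for Lipschitz marginals) and networks with two hidden layers both achieve $\tilde O(\mathsf{OPT})$, so one hidden layer is polynomially less robust than zero or two.

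## 1 Introduction

For a distribution $\mathcal D$ over $(x,y)\in\mathbb R^d\times\{\pm1\}$, let
$$\mathsf{OPT}:=\min_{\|v\|=1}\mathbb P\big(y\ne\operatorname{sgn}\langle v,x\rangle\big).$$
Frei, Cao and Gu (2021) proved that when the marginal is isotropic and log-concave, online SGD on a one-hidden-layer leaky ReLU network visits an iterate with error $\tilde O(\sqrt{\mathsf{OPT}})$, whatever the width and the initialization. Their theorem concerns an unspecified moment early in training. What classifier do we get if the network is wide and training runs to completion? With fresh samples there is nothing to memorize, and the network can represent every linear function. Is it then at least as robust as logistic regression?

We show that it is not, and we find the exact exponent for every isotropic log-concave marginal. Call a marginal *balanced* if $\mathbb E[x\mid\operatorname{span}(x)]=0$. The worst-case error of cross-entropy minimization is as follows.

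| Hidden layers | Balanced marginal | Unbalanced marginal | Source |
|---|---|---|---|
| 0 | $\tilde O(\mathsf{OPT})$ | $\tilde O(\mathsf{OPT})$ | Ji et al. (2022), for Lipschitz planar marginals |
| 1 | $\tilde\Theta(\mathsf{OPT}^{3/4})$ | $\tilde\Theta(\mathsf{OPT}^{1/2})$ | Theorems 2.2 and 2.3 |
| 2 | $\tilde O(\mathsf{OPT})$ | $\tilde O(\mathsf{OPT})$ | Proposition 2.7 |

The middle row can be read in two ways. As a guarantee, it says that converged networks beat the square-root rate on all symmetric log-concave marginals, with constants independent of the dimension, the width and the slope of the activation. As a limitation, it says that a larger model with a smaller population loss can classify polynomially worse. In our lower bounds the best halfspace is the Bayes classifier, and the failure comes neither from sampling nor from optimization.

The cause is that the odd part of such a network is linear, while its even part is free. The network can therefore add an offset on each line through the origin, but must use the same offset on both halves of the line. Near the decision boundary the linear part is small, and a small imbalance between the halves makes it profitable to misclassify one of them.

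### 1.1 Related Work

For isotropic log-concave marginals, halfspaces can be learned to error $O(\mathsf{OPT})$ by localization (Awasthi, Balcan and Long, 2017) or by SGD on a nonconvex loss (Diakonikolas et al., 2020). The latter work also shows that convex surrogates over linear predictors can lose a logarithmic factor. Ji et al. (2022) proved that logistic regression achieves $\tilde O(\mathsf{OPT})$ when the two-dimensional marginals have Lipschitz densities. They also gave an $\Omega(\sqrt{\mathsf{OPT}})$ lower bound for a specially built density that is not log-concave. Without assumptions on the marginal, random classification noise defeats convex surrogates (Long and Servedio, 2010).

The fact that a bias-free one-hidden-layer network is a linear function plus an even function is known; see Basri et al. (2019) and Zhang, Saxe and Latham (2025). The latter use it to show that these networks behave like linear models when the data are invariant under $(x,y)\mapsto(-x,-y)$. Our results measure what happens when this symmetry is broken. With two hidden layers, bias-free networks approximate all continuous positively homogeneous functions (Bamberger, Heckel and Krahmer, 2023).

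Minimizing the cross-entropy over all measurable functions gives the Bayes classifier (Zhang, 2004; Bartlett, Jordan and McAuliffe, 2006), and Ji, Li and Telgarsky (2021) showed that gradient descent achieves this for shallow networks with biases. Awasthi et al. (2022) give calibration inequalities for restricted classes, in terms of the gap between minimizing pointwise and minimizing within the class. Holzmüller and Steinwart (2022) prove an inconsistency result for shallow networks in regression, caused by bad local minima.

## 2 Problem Description and Results

### 2.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. A function is *homogeneous* if $g(rx)=rg(x)$ for all $r>0$. We let $\operatorname{clip}(z,a)$ be the point of $[-a,a]$ nearest to $z$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\mathsf{OPT})$.

The positive constants $c,C$ may change from line to line. Unless we say otherwise, **they depend only on $d$, and they are absolute when the marginal is symmetric** under $x\mapsto-x$.

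### 2.2 Problem Setup

Throughout, $d\ge2$ and the marginal $\mathcal D_x$ has a log-concave density $p$ with mean zero and identity covariance. Let $v$ be an optimal unit vector, and put
$$s(x)=\operatorname{sgn}\langle v,x\rangle,\qquad \nu(x)=\mathbb P(y\ne s(x)\mid x),\qquad \varepsilon=\mathsf{OPT}=\mathbb E\nu,\qquad \tau=\varepsilon\log(1/\varepsilon).$$
We assume $\varepsilon>0$. A *network* is a function
$$f_x(W)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad a_j\in\{\pm m^{-1/2}\},\qquad \sigma(z)=\max(\alpha z,z),$$
where $\alpha\in[0,1)$. With $\ell(z)=\log(1+e^{-z})$, define
$$L(f)=\mathbb E\,\ell(yf(x)),\qquad \operatorname{err}(f)=\mathbb P(yf(x)\le0).$$
We also write $L(W)$ and $\operatorname{err}(W)$. Let $L^*$ be the infimum of $L$ over networks of all widths. The *excess loss* of $f$ is $L(f)-L^*$. Online SGD keeps the $a_j$ fixed and uses a fresh sample at each step:
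$$W^{(t+1)}=W^{(t)}-\eta\,\ell'\big(y_tf_{x_t}(W^{(t)})\big)\,y_t\nabla f_{x_t}(W^{(t)}).$$

For a unit vector $\theta$, let $M_k(\theta)=\int_0^\infty r^{d-1+k}p(r\theta)\,dr$.

**Definition 2.1.** The marginal is *balanced* if $M_1(\theta)=M_1(-\theta)$ for all $\theta$. Equivalently, $\mathbb E[x\mid\operatorname{span}(x)]=0$.

Symmetric marginals are balanced. For the uniform distribution on a convex body $K$, the function $M_1$ is proportional to a power of the radial function, so balance is equivalent to $K=-K$. For an unbalanced example with a Lipschitz density, take $d=2$, $x_1\sim N(0,1)$, and independently $x_2=(Z-2)/\sqrt2$, where $Z$ has density $ze^{-z}$ on $(0,\infty)$. Here $M_1(e_2)/M_1(-e_2)=5/(e^2-5)$.

### 2.3 Main Results

Our first theorem applies to any network of small excess loss, however it was obtained.

**Theorem 2.2.** Every network $f$ with excess loss at most $\delta$ satisfies $\operatorname{err}(f)\le C(\sqrt\tau+\delta)$. If $\mathcal D_x$ is balanced, then
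$$\operatorname{err}(f)\le C\big(\tau^{3/4}+(\tau\delta)^{1/3}+\delta\big).$$

The first bound is the standard one. The next theorem shows that the applicable exponent is attained for each individual marginal.

**Theorem 2.3.** Fix $\mathcal D_x$. For every sufficiently small $\varepsilon$ there is a distribution with this marginal and with $\mathsf{OPT}=\varepsilon$, whose Bayes classifier is a halfspace, such that the following holds.

1. If $\mathcal D_x$ is balanced, every network with excess loss at most $c\varepsilon^{5/4}$ has error at least $c\varepsilon^{3/4}$. The noise satisfies $\varepsilon/2\le\nu\le2\varepsilon^{1/4}$.
2. If $\mathcal D_x$ is unbalanced, every network with excess loss at most $c_p\sqrt\varepsilon$ has error at least $c_p\sqrt\varepsilon$, where $c_p>0$ depends on $p$. The noise is $\nu\equiv\varepsilon$.

Moreover, for $p(x)\propto e^{-\sqrt3\|x\|}$ on $\mathbb R^2$, there are distributions with arbitrarily small $\varepsilon$ on which every network of sufficiently small excess loss has error at least $c\tau^{3/4}$.

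Thus even the logarithm in the balanced bound is necessary in general. We next show that SGD reaches the networks described by these theorems.

**Theorem 2.4.** Fix $q\in(0,1)$. Draw the signs of the $a_j$ uniformly and $w_j^{(0)}\sim N(0,m^{-q}I)$, all independently. For every $\delta\in(0,1)$ there is $T_0=T_0(\mathcal D,\alpha,\delta)$ such that, for all $T\ge T_0$ and $m\ge T^{C_q}$, online SGD with $\eta=T^{-2/3}$ satisfies
$$\mathbb E\,L(W^{(T)})\le L^*+\delta.$$
Here $C_q$ depends only on $q$. If $d=2$, and the plane splits into at most four sectors on each of which $\nu$ is a constant in $[\kappa,1/2]$, then $T_0$ is polynomial in $1/\kappa$ and $1/\delta$.

**Corollary 2.5 (Last iterate of SGD).** In the setting of Theorem 2.4, the following hold for all sufficiently large $T$ and all $m\ge T^{C_q}$.

1. If $\mathcal D_x$ is balanced, then $\mathbb E\operatorname{err}(W^{(T)})\le C\tau^{3/4}$.
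2. On the distributions in parts 1 and 2 of Theorem 2.3, with probability at least $0.99$, the error of $W^{(T)}$ is at least $c\varepsilon^{3/4}$ and $c_p\sqrt\varepsilon$ respectively.

For the planar Gaussian and for every unbalanced planar marginal, part 2 already holds with $T$ and $m$ polynomial in $1/\varepsilon$.

*Proof.* For part 1, take $\delta=\tau^{5/4}$ in Theorem 2.4 and apply Jensen's inequality to Theorem 2.2. For part 2, take $\delta$ to be one hundredth of the threshold in Theorem 2.3 and apply Markov's inequality. In the planar cases, the noise constructed in Section 3 satisfies the sector condition with $\kappa=\varepsilon/2$. ∎

An earlier iterate could be better than the last. If the initialization is arbitrary, however, none of them need be.

**Proposition 2.6 (All iterates).** Fix $\mathcal D$, $\delta\in(0,1)$ and $\Lambda\ge1$. There is $k$ with the following property. Whenever at least $k$ of the $a_j$ have each sign, there is an initialization with $\|W^{(0)}\|_F\ge1$ such that, for every sufficiently small $\eta$, with probability at least $0.99$, all iterates with $t\le\Lambda\eta^{-1}\|W^{(0)}\|_F$ have excess loss at most $\delta$.

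Finally, a second hidden layer removes the phenomenon.

**Proposition 2.7 (Two hidden layers).** Consider functions $x\mapsto\langle a,\sigma(W_2\sigma(W_1x))\rangle$ of all widths. If such an $f$ is within $\delta$ of the infimum of $L$ over this class, then $\operatorname{err}(f)\le C(\tau+\delta)$, with $C$ absolute.

### 2.4 Comparisons with Related Work

Frei, Cao and Gu (2021, Corollary 2.8) find an iterate of error $\tilde O(\sqrt\varepsilon)$ within $O(\eta^{-1}\varepsilon^{-3}\max(1,\|W^{(0)}\|_F))$ steps, for every initialization and every small step size. Proposition 2.6 and Theorem 2.3(2) show that the exponent in that statement is optimal, even for log-concave marginals with random classification noise. Theorem 2.2 improves the exponent for balanced marginals, under the hypothesis that the loss is nearly minimized. Their running time is polynomial for every noise pattern, and we make no such claim for Corollary 2.5(1).

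The lower bound of Ji et al. (2022) also exploits uneven mass in a band of width $\sqrt\varepsilon$ around the decision boundary. Their marginal depends on $\varepsilon$ and is discontinuous at that scale, and their upper bound shows that some irregularity is needed to mislead a linear model. Our marginal is fixed and may be Gaussian. The lower bounds here come from the architecture.

## 3 Proof of the Main Results

We study the loss one line through the origin at a time. Optimality of the even part gives an equation on each line, and this equation decides whether half of the line is misclassified. A separate argument controls the linear part.

Here is where the exponents come from. Noise of mass $\varepsilon$ can hold the norm of the linear part down to about $\varepsilon^{-1/2}$. An imbalance of size $b$ then spoils the lines within angle about $b\sqrt\varepsilon$ of the boundary. An unbalanced marginal supplies a constant $b$ at no cost. For a balanced marginal, the adversary must flip a fraction $b$ of the labels on these lines, at cost $b^2\sqrt\varepsilon$. The budget $\varepsilon$ allows $b=\varepsilon^{1/4}$, which gives error $\varepsilon^{3/4}$.

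To make this precise, let $\mathcal F$ be the space of functions
$$f(x)=\langle u,x\rangle+g(x),\qquad g\text{ even and homogeneous},\quad \mathbb E|g|<\infty.$$
We call $u$ the *linear part* of $f$, and write $R=\|u\|$ and $\varphi$ for the angle between $u$ and $v$.

**Lemma 3.1.** Networks form a dense subspace of $\mathcal F$ in $L^1(\mathcal D_x)$. So do the functions
$$\langle u,x\rangle+\mathbb E_\theta\big[\psi(\theta)|\langle\theta,x\rangle|\big],\tag{3.1}$$
where $\theta$ is uniform on the sphere and $\psi$ is an even polynomial. In particular, $L^*=\inf_{\mathcal F}L$.

Let $\mathcal L$ be the $\sigma$-algebra generated by $\operatorname{span}(x)$, and define the normalized radius
$$h(x)=\|x\|\big/\sqrt{\mathbb E[\|x\|^2\mid\mathcal L]}.$$
It is even and homogeneous, and $\mathbb E[h^2\mid\mathcal L]=1$. Any even homogeneous function divided by $h$ is constant on lines. This applies to $g$, to $|\langle u,x\rangle|$ and to $s(x)\langle u,x\rangle$.

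We use the following standard facts (Lovász and Vempala, 2007, Section 5; Klivans, Long and Tang, 2009). Orthogonal projections preserve isotropy and log-concavity. Every isotropic log-concave density $p_k$ on $\mathbb R^k$ satisfies
$$c_k\mathbf 1(\|z\|\le1/9)\le p_k(z)\le C_ke^{-c_k\|z\|}.\tag{3.2}$$
Applying this with $k=2$ to the wedge $V=\{s(x)\langle u,x\rangle<0\}$ gives, for $u\ne0$,
$$c\varphi\le\mathbb P(V)\le C\varphi,\qquad \mathbb E\big[|\langle u,x\rangle|\mathbf 1_V\big]\ge cR\varphi^2.\tag{3.3}$$

**Lemma 3.2.** Let $e,e'$ be orthonormal, $\gamma>0$ and $K\ge1$.

1. On every line, each of the two rays satisfies $\mathbb P(x\in\text{ray},\ c\le h\le C\mid\mathcal L)\ge c$.
2. $\mathbb E[\nu h]\le C\tau$ and $\mathbb E[\nu|\langle e,x\rangle|]\le C\tau$.
3. $c\min(\gamma,1)\le\mathbb P(|\langle e,x\rangle|\le\gamma h)\le C\gamma$.
4. $\mathbb P(|\langle e,x\rangle|\le\gamma h,\ |\langle e',x\rangle|>Kh)\le C\gamma \exp(-cK)$.

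Both lemmas are proved in Appendix A.

Let $L_0(f)=\mathbb E\ell(sf)$ be the loss on clean labels. Since $\ell(-z)=\ell(z)+z$,
$$L(f)=L_0(f)+\mathbb E[\nu sf].\tag{3.4}$$
One-dimensional marginals have bounded density, so $\mathbb E\ell(|\langle u,x\rangle|)\le C/R$. Optimizing over positive multiples of $v$ gives
$$L^*\le C\sqrt{\mathbb E[\nu|\langle v,x\rangle|]}\le C\sqrt\tau.\tag{3.5}$$

The equation on each line involves the imbalance of the labels and the imbalance of the predictions:
$$\beta=\mathbb E[hy\mid\mathcal L]=\mathbb E[hs\mid\mathcal L]-2\mathbb E[h\nu s\mid\mathcal L],\qquad \mu=\mathbb E[h\tanh(f/2)\mid\mathcal L].\tag{3.6}$$
If the marginal is balanced, then $\mathbb E[h\operatorname{sgn}\langle w,x\rangle\mid\mathcal L]=0$ for every $w$, and so $\mathbb E|\beta|\le C\tau$.

**Lemma 3.3.** If $f\in\mathcal F$ has excess loss at most $\delta$, then $\mathbb E(\beta-\mu)^2\le2\delta$.

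*Proof.* Since $\ell''\le1/4$, every square-integrable $k$ satisfies
$$L(f+k)\le L(f)-\tfrac12\mathbb E\big[k\,(y-\tanh(f/2))\big]+\tfrac18\mathbb Ek^2.\tag{3.7}$$
Take $k=2(\beta-\mu)h$, which lies in $\mathcal F$. Then $L^*\le L(f)-\frac12\mathbb E(\beta-\mu)^2$. ∎

To control the direction of $u$, one would like to rotate $f$ toward $v$. But $g$ may be fitted closely to the noise, and even a small rotation can destroy that fit. The next lemma lets us compare clean losses instead. Its proof is an exchange argument of the kind used in discrete convex analysis (Murota, 2003).

**Lemma 3.4.** Let $f\in\mathcal F$ have linear part $u$ and excess loss at most $\delta$. For every $f'\in\mathcal F$ with linear part $u'$, there is $\tilde f\in\mathcal F$ with linear part $u$ such that
$$L_0(\tilde f)\le L_0(f')+\delta+C\tau\|u-u'\|.$$

*Proof.* Write $f'-f=l+e$, where $l=\langle u'-u,x\rangle$ and $e$ is even. Put $k=l+\operatorname{clip}(e,|l|)\in\mathcal F$. Then $|k|\le2|l|$.

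At every point, $k$ lies between $0$ and $f'-f$. Indeed, $k=f'-f$ if $|e|\le|l|$. If $e>|l|$, then $0\le l+|l|\le l+e$, and the case $e<-|l|$ is symmetric. By convexity of $\ell$,
$$L_0(f+k)+L_0(f'-k)\le L_0(f)+L_0(f').$$
Since $L(f)\le L(f+k)+\delta$, identity (3.4) and Lemma 3.2(2) give
$$L_0(f)-L_0(f+k)\le\delta+\mathbb E[\nu sk]\le\delta+C\tau\|u-u'\|.$$
Add the two displays and take $\tilde f=f'-k$. ∎

**Lemma 3.5.** Suppose that $\mathcal D_x$ is balanced, $\varepsilon\le c$, and $f\in\mathcal F$ has excess loss at most $\delta\le\sqrt\tau$. Then
$$R\ge c/\sqrt\tau,\qquad \varphi\le C\tau\log(1/\varepsilon)+C\delta^{1/2}\tau^{1/4}.$$

*Proof.* We first obtain crude bounds. We then sharpen the angle by separating noise, wedge and rotation terms, as Ji et al. (2022) do for linear predictors.

*Step 1: crude bounds.* The set $E=\{s\langle u,x\rangle\le h\}$ is a union of lines. Since $sg$ is odd, each of these lines has a ray on which $sf\le h$. By Lemma 3.2(1) and (3.5),
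$$c\,\mathbb P(E)\le\mathbb P(sf\le C)\le\varepsilon+L(f)/\ell(C)\le C'\sqrt\tau.$$
The set $E$ contains both $\{|\langle u,x\rangle|\le h\}$ and $V$. For small $\varepsilon$, Lemma 3.2(3) and (3.3) therefore give $R\ge c/\sqrt\tau$ and $\varphi\le C\sqrt\tau$. We may assume $\varphi>0$.

*Step 2: the wedge.* Let $s_u=\operatorname{sgn}\langle u,x\rangle$. Let $\Psi$ be the infimum of $\mathbb E\ell(s_u\tilde f)$ over $\tilde f=\langle u,x\rangle+\tilde g\in\mathcal F$. Taking $\tilde g=0$ shows that $\Psi\le C/R\le C\tau R$. For every such $\tilde f$,
$$\ell(s\tilde f)-\ell(s_u\tilde f)=\mathbf 1_V\big(|\langle u,x\rangle|+s_u\tilde g\big)$$
almost everywhere. Balance gives $\mathbb E[\mathbf 1_Vs_u\tilde g]=0$, so
$$L_0(\tilde f)\ge\Psi+cR\varphi^2.\tag{3.8}$$

We claim that there is $f_1\in\mathcal F$ with linear part $u$ such that $F:=\ell(s_uf_1)$ satisfies $F\le1$ and $\mathbb EF\le\Psi+\varepsilon^2$. Start from $\tilde f$ within $\varepsilon^2$ of the infimum, and let $f_1=\tilde f+k$ with $k=\operatorname{clip}(\tilde g,|\langle u,x\rangle|)-\tilde g$. Then $s_uf_1\ge0$, so $F\le\log2$. Where this change raises the margin $s_u\tilde f$, it does so within $(-\infty,0]$, on which $\ell'\le-1/2$. Where it lowers the margin, it does so within $[0,\infty)$, on which $\ell'\ge-1/2$. Hence $F\le\ell(s_u\tilde f)-s_uk/2$, and $\mathbb E[s_uk]=0$ by balance. This proves the claim.

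If $p$ is symmetric, we instead take $f_1=\langle u,x\rangle$. It attains $\Psi$, as one sees by averaging over $\pm x$ and using convexity.

*Step 3: rotation.* Let $Q$ be the rotation in the plane of $u$ and $v$ that takes $v$ to $u/R$. In the symmetric case $F$ depends only on the projection of $x$ to this plane. We then carry out this step with the planar marginal in place of $p$, which keeps the constants absolute.

Choose $r=C\log(1/\varepsilon)$ so that $\mathbb P(\|x\|>r)\le\varepsilon^2$, and let $\lambda=9r\varphi$. By Step 1, $\lambda\le1/2$ when $\varepsilon$ is small. For $\|x\|\le r$,
$$(1-\lambda)Qx=(1-\lambda)x+\lambda z,\qquad \|z\|\le\|Qx-x\|/\lambda\le1/9.$$
Log-concavity and (3.2) give
$$p((1-\lambda)Qx)\ge p(x)^{1-\lambda}p(z)^\lambda\ge e^{-C\lambda}p(x).$$
The function $f'(x)=f_1((1-\lambda)Qx)$ lies in $\mathcal F$ and has linear part $u'=(1-\lambda)Rv$. Changing variables on $\{\|x\|\le r\}$, and using $F\le1$ elsewhere, we get
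$$L_0(f')=\mathbb EF((1-\lambda)Qx)\le(1+C\lambda)\mathbb EF+\varepsilon^2\le\Psi+C\lambda\tau R+C\varepsilon^2.\tag{3.9}$$

*Step 4: conclusion.* We have $\|u-u'\|\le R(\varphi+\lambda)$. Lemma 3.4, (3.8) and (3.9) yield
$$cR\varphi^2\le C\tau R\varphi\log(1/\varepsilon)+\delta+C\varepsilon^2.$$
Divide by $R\ge c/\sqrt\tau$ and solve for $\varphi$. ∎

*Proof of Theorem 2.2.* By (3.5), $\operatorname{err}(f)\le L(f)/\log2\le C(\sqrt\tau+\delta)$. This proves the first bound, and also the second when $\delta>\sqrt\tau$. The second bound is trivial when $\varepsilon$ exceeds a constant. We may therefore assume the hypotheses of Lemma 3.5.

For $t\in(0,1]$, define two unions of lines:
$$N=\{s\langle u,x\rangle<th\},\qquad B=\{s\langle u,x\rangle\ge th,\ |g|\ge|\langle u,x\rangle|\}.$$
Outside $N\cup B$ we have $sf>0$. By (3.3) and Lemma 3.2(3), $\mathbb P(N)\le C\varphi+Ct/R$.

On a line in $B$, we have $f\operatorname{sgn}(g)\ge0$ on both rays and $f\operatorname{sgn}(g)\ge2th$ on one of them. Lemma 3.2(1) then gives $|\mu|\ge ct$. By Markov's inequality and Lemma 3.3,
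$$\mathbb P(B)\le\mathbb P(|\beta|\ge ct/2)+\mathbb P(|\beta-\mu|\ge ct/2)\le C\tau/t+C\delta/t^2.$$
Therefore
$$\operatorname{err}(f)\le\varepsilon+C\big(\varphi+t\sqrt\tau+\tau/t+\delta/t^2\big).$$
Take $t=\max\{\tau^{1/4},(\delta/\sqrt\tau)^{1/3}\}$. Each of the last three terms in parentheses is at most $\tau^{3/4}+(\tau\delta)^{1/3}$. So is $\varphi$, up to a constant, because $\tau\log(1/\varepsilon)\le C\tau^{3/4}$ and $\delta^{1/2}\tau^{1/4}\le(\tau\delta)^{1/3}$. ∎

The lower bounds use Lemma 3.3 in the opposite direction. If the linear part is small on a line and both rays are classified correctly, then $\mu$ is too small to match $\beta$.

**Lemma 3.6.** Let $b,\gamma\in(0,1]$. Let $A\subset\{|\langle v,x\rangle|\le\gamma h\}$ be a union of lines with $\mathbb P(A)\ge c_0\gamma$, on which $|\beta|\ge b$. There is $c_1>0$, depending only on $c_0$ and the constants above, such that every $f\in\mathcal F$ with $R\gamma\le c_1b$ and excess loss at most $c_1b^2\gamma$ satisfies $\mathbb P(sf\le0)\ge c_1\gamma$.

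*Proof.* Call a line *bad* if $|g|\ge s\langle u,x\rangle$ on it. A bad line has a ray on which $sf\le0$. By Lemma 3.2(1), it suffices to show that the bad lines have probability at least a constant times $\gamma$. If $u=0$, every line is bad. If $\varphi\ge\gamma$, the lines in $V$ suffice.

Suppose that $\varphi<\gamma$, and write $u=R(v\cos\varphi+e'\sin\varphi)$ with $e'$ a unit vector orthogonal to $v$. By Lemma 3.2(4), there is a constant $K$ such that $A'=A\cap\{|\langle e',x\rangle|\le Kh\}$ has probability at least $3c_0\gamma/4$. On $A'$,
$$|\langle u,x\rangle|\le(1+K)R\gamma h\le bh/2$$
if $c_1$ is small. On a line of $A'$ that is not bad, $|f|\le2|\langle u,x\rangle|\le bh$. Hence $|\mu|\le b/2$ and $|\beta-\mu|\ge b/2$ on that line. By Lemma 3.3, such lines have probability at most $8c_1\gamma\le c_0\gamma/4$. The remaining lines of $A'$ are bad. ∎

*Proof of Theorem 2.3.* In each construction $\nu<1/2$. Thus $s$ is the Bayes classifier, $\mathsf{OPT}=\mathbb E\nu$, and $\operatorname{err}(f)\ge\frac12\mathbb P(sf\le0)$.

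We first bound $R$. On one ray of each line, $|f|=|\langle u,x\rangle|+|g|$. By Lemma 3.2(1),
$$\mathbb E[|f|\mid\mathcal L]\ge c\,(|\langle u,x\rangle|+|g|)/h.\tag{3.10}$$
Since $\mathbb E[h\mid\mathcal L]\le1$, it follows that $\mathbb E|f|\ge c\,\mathbb E|\langle u,x\rangle|\ge cR$. If $\kappa\le\nu\le1/2$, then $\mathbb E[\ell(yf)\mid x]\ge\kappa|f|$, and so
$$R\le CL(f)/\kappa.\tag{3.11}$$
In parts 1 and 2 we will have $\nu\ge\varepsilon/2$ and $\mathbb E[\nu|\langle v,x\rangle|]\le2\varepsilon$. By (3.5) and (3.11), every $f$ with excess loss at most $\sqrt\varepsilon$ then has
$$R\le C/\sqrt\varepsilon.\tag{3.12}$$

*Part 1.* Fix any unit vector $v$. Let $\gamma=c_2\varepsilon^{3/4}$ for a small constant $c_2\le1$, let $A=\{|\langle v,x\rangle|\le\gamma h\}$, and put
$$\nu(x)=\kappa+\varepsilon^{1/4}\,\mathbf 1(x\in A,\ \langle v,x\rangle>0).$$
By Lemma 3.2(3), $c\gamma\le\mathbb P(A)\le C\gamma$. So for small $c_2$ we can choose $\kappa\in[\varepsilon/2,\varepsilon]$ with $\mathbb E\nu=\varepsilon$. Also $\mathbb E[\nu|\langle v,x\rangle|]\le\kappa+\varepsilon^{1/4}\gamma\le2\varepsilon$.

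By balance, (3.6) and Lemma 3.2(1), on $A$ we have
$$|\beta|=2\varepsilon^{1/4}\,\mathbb E[h\mathbf 1(s=1)\mid\mathcal L]\ge b:=c\varepsilon^{1/4}.$$
The constant $c_1$ in Lemma 3.6 does not depend on $c_2$. By (3.12), $R\gamma\le Cc_2\varepsilon^{1/4}\le c_1b$ once $c_2$ is small. Since $b^2\gamma$ is a constant times $\varepsilon^{5/4}$, the lemma proves part 1.

*Part 2.* By (3.2), $M_0,M_1,M_2$ are bounded above and away from zero. They are also continuous, by dominated convergence: $p$ is continuous off the boundary of its support, and each ray meets this boundary at most once.

Choose $\theta_0$ with $M_1(\theta_0)\ne M_1(-\theta_0)$, take $v\perp\theta_0$, and let $\nu\equiv\varepsilon$. On the line through $\theta$,
$$|\beta|=\frac{(1-2\varepsilon)\,|M_1(\theta)-M_1(-\theta)|}{\sqrt{(M_0(\theta)+M_0(-\theta))(M_2(\theta)+M_2(-\theta))}}.$$
For $\varepsilon\le1/4$, this is at least some $b=b(p)>0$ on a fixed spherical cap centered at $\theta_0$. Let $A$ consist of the lines through this cap on which $|\langle v,x\rangle|\le\gamma h$. Since $v^\perp$ passes through the center of the cap, $\mathbb P(A)\ge c_0(p)\gamma$ for $\gamma\le1$. Take $\gamma=c_2\sqrt\varepsilon$ with $c_2=c_2(p)$ small, and apply (3.12) and Lemma 3.6.

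*The logarithm.* For $p\propto e^{-\sqrt3\|x\|}$, the variable $h=\|x\|/\sqrt2$ is independent of the direction of $x$, and $\mathbb P(h\ge r)\ge e^{-\sqrt6r}$. Let $\nu$ be the noise from part 1, which is constant along rays. Put
$$r=\tfrac1{20}\log(1/\varepsilon),\qquad \chi=\frac{\mathbb E[h]\,\mathbf 1(h\ge r)}{\mathbb E[h\mathbf 1(h\ge r)]},\qquad \nu'=\chi\nu.$$
For small $\varepsilon$ we have $\chi\le\varepsilon^{-1/8}$, so $\nu'<1/2$. Since $\mathbb E[\chi h]=\mathbb Eh$, every homogeneous $f$ satisfies $\mathbb E[\nu'sf]=\mathbb E[\nu sf]$. By (3.4), the two noises define the same loss on $\mathcal F$, so its near-minimizers still have $\mathbb P(sf\le0)\ge c\varepsilon^{3/4}$. But $\varepsilon':=\mathbb E\nu'\le\varepsilon/r$, which implies $\varepsilon'\log(1/\varepsilon')\le C\varepsilon$. ∎

## 4 Discussion

For a bias-free network with one hidden layer, the robustness of cross-entropy minimization is decided by whether the marginal is balanced along lines. The exponent is $3/4$ for a square and $1/2$ for a triangle, and no isotropic log-concave marginal has exponent $1$.

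Two questions remain. Our upper bound requires small excess loss relative to networks of all widths, and we do not know whether SGD can be trapped at error $\sqrt{\mathsf{OPT}}$ on Gaussian data when the width is fixed. Also, our SGD lower bounds from random initialization are proved to take effect in polynomial time only in the plane. In high dimension the even part may be learned slowly, and it would be useful to know how long training can continue before it does harm.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By homogeneity of $\sigma$, the networks are exactly the finite linear combinations of neurons. They lie in $\mathcal F$ because $\sigma(z)=\frac{1+\alpha}2z+\frac{1-\alpha}2|z|$. Combining $\sigma(z)$ and $\sigma(-z)$ shows that they include $\langle w,x\rangle$ and $|\langle w,x\rangle|$ for every $w$.

The cosine transform $\psi\mapsto\mathbb E_\theta[\psi(\theta)|\langle\theta,\cdot\rangle|]$ multiplies each spherical harmonic of even degree by a nonzero constant (Groemer, 1996, Section 3.4). Hence the even part of (3.1) can be any even polynomial on the sphere. These polynomials are dense among the even integrable functions on the sphere, and $\mathbb E|g|=\int|g(\theta)|M_1(\theta)\,d\theta$ with $M_1$ bounded above and away from zero. So the functions (3.1) are dense in $\mathcal F$. Riemann sums approximate each of them by networks, uniformly on the sphere. Finally, $L$ is $1$-Lipschitz on $L^1(\mathcal D_x)$. ∎

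*Proof of Lemma 3.2.* A nonnegative log-concave variable $Z$ with $\mathbb EZ^2=1$ satisfies $\mathbb P(Z>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Lemma 5.7). Its fourth moment is therefore bounded, and the Paley–Zygmund inequality applied to $Z^2$, together with the tail bound, gives
$$\mathbb P(1/2\le Z\le C)\ge c\tag{A.1}$$
with absolute constants.

*Part 1.* If $p$ is symmetric, then given the line, the ray is a fair coin independent of $h$. The variable $h$ is conditionally log-concave, since $r^{d-1}p(r\theta)$ is log-concave in $r>0$. Apply (A.1). For general $p$, (3.2) shows that $h$ is comparable to $\|x\|$, and that the part of each ray with $1/18\le\|x\|\le1/9$ has conditional probability at least $c$. In both cases, $\mathbb P(h>t)\le Ce^{-ct}$.

*Part 2.* For $Z=h$ or $Z=|\langle e,x\rangle|$, use $\mathbb E[\nu Z]\le t\varepsilon+\mathbb E(Z-t)_+$ with $t=C\log(1/\varepsilon)$.

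*Parts 3 and 4.* By part 1, any union of lines $E$ satisfies $\mathbb P(E)\le C\,\mathbb P(E,\ c\le h\le C)$. Both upper bounds now follow from (3.2) in the plane of $e$ and $e'$.

For the lower bound, let $E=\{|\langle e,x\rangle|\le\gamma'|\langle e',x\rangle|\}$ with $\gamma'\le1$. By (3.2), $\mathbb P(E)\ge c\gamma'$ and
$$\mathbb E\big[\mathbf 1_E\langle e',x\rangle^2/h^2\big]=\mathbb E\big[\mathbf 1_E\langle e',x\rangle^2\big]\le C\gamma'.$$
The equality holds because the left integrand is constant on lines. By Markov's inequality, $|\langle e',x\rangle|\le K_0h$ on at least half of $E$, for an absolute $K_0\ge1$. Take $\gamma'=\min(\gamma,1)/K_0$. ∎

## Appendix B. Proof of Theorem 2.4

We follow the regret analysis near initialization of Ji and Telgarsky (2020) and Ji, Li and Telgarsky (2021), and then use a descent inequality to pass to the last iterate. Write $\varsigma=m^{-q/2}$, and let $(x,y)$ be a sample independent of the run.

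*A comparator.* By Lemma 3.1, there is $\bar f$ of the form (3.1) with $L(\bar f)\le L^*+\delta/3$. Define
$$U(w)=\frac{2u}{1+\alpha}+\frac2{1-\alpha}\,\psi\Big(\frac w{\|w\|}\Big)\frac w{\|w\|},\qquad B=\sup_w\|U(w)\|.$$
For spherical Gaussian $w$, we have $\mathbb E_w[\sigma'(\langle w,x\rangle)\langle U(w),x\rangle]=\bar f(x)$. Let $\bar W$ have rows $w_j^{(0)}+a_jU(w_j^{(0)})$, so that $\|\bar W-W^{(0)}\|_F\le B$. Then $\langle\nabla f_x(W^{(0)}),\bar W\rangle$ equals $f_x(W^{(0)})$ plus an average of $m$ terms which, given $x$, are independent with mean $\bar f(x)$. Computing second moments,
$$\mathbb E\big|\langle\nabla f_x(W^{(0)}),\bar W\rangle-\bar f(x)\big|\le\xi_0:=\sqrt d\,(\varsigma+B/\sqrt m).\tag{B.1}$$

*Linearization.* Up to time $T$, each row stays within $\rho=\eta m^{-1/2}\sum_{t<T}\|x_t\|$ of its initial value. This $\rho$ is independent of $W^{(0)}$. Neuron $j$ can change its slope at $x$ only if $|\langle w_j^{(0)},x\rangle|\le\rho\|x\|$, which has probability at most $\rho/\varsigma$ given $x$ and the samples.

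Let $W'$ be $\bar W$ or one of the iterates, and let $\rho'=\rho+B/\sqrt m$. A neuron that changes slope has $|\langle w_j',x\rangle|\le2\rho'\|x\|$. So for $t,t'\le T$,
$$\mathbb E\big|\langle\nabla f_x(W^{(t)})-\nabla f_x(W^{(t')}),W'\rangle\big|\le\frac{2\sqrt{md}\;\mathbb E\rho'^2}{\varsigma}\le\xi_1:=\frac{4\sqrt d\,(\eta^2T^2d+B^2)}{\varsigma\sqrt m}.\tag{B.2}$$

*Regret.* We have $f_x(W)=\langle\nabla f_x(W),W\rangle$ and $\|\nabla f_x(W)\|_F\le\|x\|$. By convexity of $\ell$,
$$\|W^{(t+1)}-\bar W\|_F^2\le\|W^{(t)}-\bar W\|_F^2-2\eta\Big[\ell\big(y_tf_{x_t}(W^{(t)})\big)-\ell\big(y_t\langle\nabla f_{x_t}(W^{(t)}),\bar W\rangle\big)\Big]+\eta^2\|x_t\|^2.$$
In expectation, $(x_t,y_t)$ may be replaced by $(x,y)$ in the bracket. Summing and using (B.1) and (B.2),
$$\frac1T\sum_{t<T}\mathbb EL(W^{(t)})\le L(\bar f)+\frac{B^2}{2\eta T}+\frac{\eta d}2+\xi_0+\xi_1.\tag{B.3}$$

*Descent.* Let $D_t=W^{(t+1)}-W^{(t)}$, and let $G_t$ be the conditional mean of the stochastic gradient at time $t$. By (B.2), $f_x(W^{(t+1)})$ differs from $f_x(W^{(t)})+\langle\nabla f_x(W^{(t)}),D_t\rangle$ by at most $\xi_1$ in mean. By Cauchy–Schwarz and isotropy, $\mathbb E_x\langle\nabla f_x(W^{(t)}),D_t\rangle^2\le\|D_t\|_F^2$. Thus (3.7) gives
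$$\mathbb EL(W^{(t+1)})\le\mathbb EL(W^{(t)})-\eta\,\mathbb E\|G_t\|_F^2+\eta^2d/8+\xi_1.\tag{B.4}$$
Combining (B.3) and (B.4) with $\eta=T^{-2/3}$,
$$\mathbb EL(W^{(T)})\le L^*+\delta/3+(B^2+d)T^{-1/3}+\xi_0+(T+1)\xi_1.$$
Take $T_0=(3(B^2+d)/\delta)^3$. For $T\ge T_0$, each of $B$, $d$ and $1/\delta$ is at most $T$. The last two terms then sum to at most $\delta/3$ when $m\ge T^{C_q}$.

*The planar case.* It remains to choose $\bar f$ with $B$ polynomial in $1/\kappa$ and $1/\delta$. Take $f\in\mathcal F$ with excess loss at most $\delta/6$. By (3.11), $R\le C/\kappa$. By (3.10), the conditional loss on a line is at least $c\kappa|g|/\|x\|$, while with $g=0$ it would be at most $1+CR$. Setting $g=0$ on the lines where this lowers the loss, we may assume $|f(x)|\le C\kappa^{-2}\|x\|$.

Let $Q_\phi$ be the rotation by $\phi\in[-\pi,\pi]$. Each level set $\{p>z\}$ is convex and lies in a centered disc of radius $r_z=C\log(C/z)$. By Steiner's formula, it differs from its rotation by a set of area at most $Cr_z^2|\phi|$. Integrating over $z$,
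$$\int(1+\|x\|)\,|p(Q_\phi x)-p(x)|\,dx\le C|\phi|.$$
The same bound holds for $p(x)\mathbb P(y\mid x)$, since $\mathbb P(y\mid x)$ is constant on each of at most six sectors. Hence $L(f\circ Q_\phi)\le L(f)+C\kappa^{-2}|\phi|$.

Let $\bar f=\mathbb E_\phi[f\circ Q_\phi]$, where $\phi$ is drawn from the Fejér kernel of degree $n$. Since $\mathbb E|\phi|\le C/\sqrt n$, convexity gives $L(\bar f)\le L^*+\delta/3$ for $n=\lceil C\kappa^{-4}\delta^{-2}\rceil$. The linear part of $\bar f$ has norm at most $R$. On the circle, its even part is a trigonometric polynomial of degree at most $n$ with coefficients $O(\kappa^{-2})$. The Fourier coefficient of $|\cos|$ at frequency $2j$ has modulus $2/(\pi|4j^2-1|)$. So $\bar f$ has the form (3.1) with $\sup|\psi|\le Cn^3\kappa^{-2}$. ∎

## Appendix C. Proofs of Propositions 2.6 and 2.7

*Proof of Proposition 2.6.* Let $\delta_0=\delta/1000$. Choose a network $\sum_{i\le k}b_i\sigma(\langle\theta_i,x\rangle)$, with unit vectors $\theta_i$, whose excess loss is at most $\delta_0$. Split the $m$ neurons into $k$ groups, each containing both signs. For large $r$, give the neurons in group $i$ the weights $r_j\theta_i$, where $r\le r_j\le2mr$ and the sum of $a_jr_j$ over the group is $b_i$. This defines $W^{(0)}$ and represents the chosen network. With $m$ fixed, $S:=\Lambda\|W^{(0)}\|_F=O(r)$.

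If $\|w\|\ge1$ and $w'=w+z$, then
$$\mathbb E\big|\sigma(\langle w',x\rangle)-\sigma'(\langle w,x\rangle)\langle w',x\rangle\big|\le\mathbb E\big[|\langle z,x\rangle|\,\mathbf 1(|\langle w,x\rangle|\le|\langle z,x\rangle|)\big]\le C\|z\|^2.$$
The last step is trivial when $\|z\|\ge1/2$. Otherwise the event lies in a planar wedge of angle $O(\|z\|)$, and (3.2) applies. So while all rows have norm at least one, (B.4) holds conditionally on the past, with $C\eta^2d$ in place of its last two terms.

Let $t_*$ be the first time at which the excess loss exceeds $\delta$, or $\|W^{(t)}-W^{(0)}\|_F>r-1$, or $t=\lfloor S/\eta\rfloor$. If $C\eta Sd\le\delta_0$, summing up to $t_*$ gives
$$\mathbb E\big[L(W^{(t_*)})-L^*\big]+\mathbb E\sum_{t<t_*}\eta\|G_t\|_F^2\le2\delta_0.$$
The displacement at $t_*$ is $-\eta\sum_{t<t_*}G_t$ plus a stopped martingale. By Cauchy–Schwarz,
$$\mathbb E\|W^{(t_*)}-W^{(0)}\|_F^2\le4S\delta_0+2\eta Sd\le S+1.$$
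By Markov's inequality, the first two stopping conditions hold at $t_*$ with total probability at most $0.002+(S+1)/(r-1)^2$. This is below $0.01$ for large $r$. ∎

*Proof of Proposition 2.7.* Bias-free ReLU networks with two hidden layers approximate every continuous homogeneous function uniformly on the sphere (Bamberger, Heckel and Krahmer, 2023). Briefly, the first layer approximates $\|x\|$, and the bumps $(\langle\theta,x\rangle-(1-r)\|x\|)_+$ form, after normalization, an approximate identity as $r\to0$. The same holds for $\sigma$, because $z_+=(\sigma(z)+\alpha\sigma(-z))/(1-\alpha^2)$. Hence $L(f)\le L(f+k)+\delta$ for every integrable homogeneous $k$.

Define $h_+$ in the same way as $h$, but conditioning on the ray through $x$ instead of the line. Given the ray, $h_+$ is log-concave with second moment one. As in Appendix A, $\mathbb E[h_+\mid\text{ray}]\ge c$ and $\mathbb E[\nu h_+]\le C\tau$, with absolute constants.

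Let $A=\{sf\le0\}$, which is a union of rays, and apply (3.7) with $k=\lambda sh_+\mathbf 1_A$. Since $\mathbb E[sy\mid x]=1-2\nu$ and $s\tanh(f/2)\le0$ on $A$,
$$-\delta\le-\frac\lambda2\big(c\,\mathbb P(A)-C\tau\big)+\frac{\lambda^2}8\mathbb P(A).$$
Taking $\lambda=2c$ gives $\mathbb P(A)\le C(\tau+\delta)$. Finally, $\operatorname{err}(f)\le\varepsilon+\mathbb P(A)$. ∎

## References

- P. Awasthi, M.-F. Balcan and P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. $\mathscr H$-consistency estimation error of surrogate loss minimizers. arXiv:2205.08017, 2022.
- S. Bamberger, R. Heckel and F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.
- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
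- R. Basri, D. Jacobs, Y. Kasten and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.
- I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. arXiv:2006.06742, 2020.
- S. Frei, Y. Cao and Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. arXiv:2101.01152, 2021.
- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.
- D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.
- Z. Ji, K. Ahn, P. Awasthi, S. Kale and S. Karp. Agnostic learnability of halfspaces via logistic loss. arXiv:2201.13419, 2022.
- Z. Ji, J. Li and M. Telgarsky. Early-stopped neural networks are consistent. arXiv:2106.05932, 2021.
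- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- A. Klivans, P. Long and A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*, 2009.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
- T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 2004.
- Y. Zhang, A. Saxe and P. Latham. When are bias-free ReLU networks effectively linear networks? *TMLR*, 2025.
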